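# The random Tukey depth can fail to distinguish smooth distributions with arbitrarily light tails

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cuesta-Albertos and Nieto-Reyes conjectured that their almost sure characterization of discrete distributions by the random Tukey depth extends to continuous distributions. We show that it fails under every positive bound on the tails. For each $p\ge2$ and each absolutely continuous law of the directions, we construct two different distributions on $\mathbb R^p$, with $C^\infty$ densities and tails as light as prescribed, whose random Tukey depths based on $k\ge 3p+1$ directions coincide everywhere with positive probability. There is also such a pair with bounded support, smooth apart from one atom. In contrast, for every finite $k$ the pointwise laws of the random depth determine the distribution, provided that the law of the directions has full support or Carleman's condition holds.

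*Key words and phrases:* random Tukey depth, characterization, Cramér–Wold theorem, Radon transform, Cauchy transform.

*A.M.S. subject classification:* 62H05, 44A12.

## 1 Introduction

A depth function can stand in for a distribution only if it determines that distribution. Given a probability $P$ on $\mathbb R^p$ and a set $V$ of nonzero vectors, write

$$D_v(x,P)=\min\big(P\{y:\langle y-x,v\rangle\le0\},\,P\{y:\langle y-x,v\rangle\ge0\}\big),\qquad D_V(x,P)=\inf_{v\in V}D_v(x,P).$$

Using all directions gives the Tukey depth [15]. A computationally cheap substitute was studied in [4].

**Definition 1.1** *Let $\mu$ be an absolutely continuous probability on $\mathbb R^p$ and let $V=\{v_1,\dots,v_k\}$ be an independent sample from $\mu$. The random Tukey depth is $D_{T,k,\mu}(\cdot,P)=D_V(\cdot,P)$.*

The Tukey depth determines finitely supported distributions [9, 10, 14] and those having all their floating bodies [12]. In [5], Cuesta-Albertos and Nieto-Reyes gave a zero–one law for the random depth: if $P$ is discrete and $Q\ne P$, then the two random depths, computed with the same directions, differ almost surely. They conjectured that the characterization survives in the continuous case. For the Tukey depth itself, Nagy [11] disproved this with heavy-tailed stable laws.

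For the random depth the question must be asked under a tail condition. When $k=1$ the depth sees a single marginal, and heavy-tailed distributions can share their marginals on an open set of directions. The natural assumption is Carleman's: the moments $m_n=\int\|x\|^n\,dP$ are finite and $\sum m_n^{-1/n}=\infty$. Under it, the sharp Cramér–Wold theorem of [3] says that $P=Q$ whenever their marginals agree on a set of vectors of positive Lebesgue measure. One random direction then suffices, and one would expect further directions to do no harm.

Our main result, Theorem 2.3, shows that they can. If $p\ge2$ and $k\ge3p+1$, the zero–one law fails for distributions with $C^\infty$ densities, whatever positive bound is imposed on their tails. It also fails for distributions with bounded support and one atom. Almost every single direction separates the distributions in these examples, so the information is lost in taking the minimum.

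The proof builds a signed density whose marginals, in the relevant directions, live on very short intervals. The positions of these intervals depend concavely on the slope of the direction. This allows a common background distribution to keep every halfspace that detects the signed density from attaining the minimum. The recursion which produces the marginals is modelled on the resolvent recursion for operators on trees [1], and the passage to a signed density was suggested by the Weyl calculus [2]. No result from those papers is used.

Two positive results complete the paper. Theorem 2.5 shows that the conjecture holds *in law*, for all distributions if $\mu$ has full support. Corollary 2.6 records that under Carleman's condition the zero–one law holds for $k\le p$. We make no claim about the zero–one law for $p<k\le3p$, or about its failure for atomless distributions with bounded support.

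## 2 Main Results

Let $p\ge2$. We write $x=(x',x_p)\in\mathbb R^{p-1}\times\mathbb R$ and, for a *slope* $\theta\in\mathbb R^{p-1}$, we put $\ell_\theta(x)=x_p+\langle\theta,x'\rangle$. Let $L=10^4p$ and $q=2p+1$. Let $\omega_1,\dots,\omega_p$ be the vertices of a regular simplex inscribed in the unit sphere of $\mathbb R^{p-1}$, so that

$$\max_l\langle\omega_l,x'\rangle\ge\|x'\|/p. \tag{1}$$

Let $\Theta$ be the union of the $3p+1$ open balls of radius $1/L$ centred at $0$, $\omega_l$, $L\omega_l$ and $L^2\omega_l$. We say that their slopes have *level* $0$, $1$, $2$ and $3$, respectively.

Fix a radial $C^\infty$ probability density supported in the unit ball. Its translates and rescalings are called *bumps*, and a bump of radius zero is a point mass. The Cauchy transform of a smooth compactly supported probability density $\rho$ is

$$G(u,z)=\int\frac{\rho(x)\,dx}{z-\langle u,x\rangle},\qquad \|u\|=1,\quad \operatorname{Im}z>0 .$$

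It extends smoothly to $\operatorname{Im}z\ge0$, satisfies $\operatorname{Im}G\le0$, and is real at real points outside the projection of the support. For a bump of radius $s/100$, scaling gives $|\partial_z^rG|\le\Gamma_rs^{-r-1}$, where $\Gamma_r$ depends only on $p$ and $r$.

Choose points $e_a=2^{-a}(\zeta_a,-1)$, $a\ge1$, with $\|\zeta_a\|\le L^{-3}$ and no $p+1$ of them on a hyperplane. For each $m$ take $\gamma_m>0$ such that no hyperplane is within distance $\gamma_m$ of $p+1$ of the points $e_1,\dots,e_m$. Fix, in this order,

$$\varepsilon=\min(\gamma_q/2,\,L^{-3}),\qquad \text{an integer }N\ge\max(q,\,4p\Gamma_0/\varepsilon),\qquad \beta=\min(\varepsilon^2\gamma_N/4,\,\varepsilon2^{-N}L^{-6}).$$

Split the indices $i=0,1,2,\dots$ into consecutive *stages*, numbered $n=1,2,\dots$. Either all their lengths are positive multiples of $q$, or there is a single infinite stage. Put $R_n=L^{3n}$ and $o_n=(0,R_n)$. If $i$ is the $j$-th index of stage $n$, and $j=qm+a$ with $1\le a\le q$, let

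$$r_i=2^{-j}R_n,\qquad c_i=o_n+2^{-qm}R_ne_a .$$

Thus $(c_i)_p=R_n-r_i$ and $\|c_i'\|\le L^{-3}r_i$. The increments $h_i=(c_{i+1}-c_i)_p$ satisfy $r_{i+1}/2\le h_i\le r_{i+1}$ and $r_i\le4h_i$. Define

$$s_i=\beta2^{-i}r_i,\qquad b_i=s_ih_i,\qquad z_{ia}=c_i+\varepsilon r_ie_a,\qquad d_{ia}=\varepsilon2^{-a}r_i\qquad(1\le a\le N).$$

Notice that $s_i\le L^{-6}d_{ia}$. Let $\rho_i$ be the average of the $N$ bumps of radius $s_i/100$ centred at the points $z_{ia}$, and let $G_i$ be its Cauchy transform. The support of $\rho_i$ lies in the closed ball $B(c_i,\varepsilon r_i)$. We denote by $K_I(\lambda)$ the convex hull of the balls $B(c_i,\lambda\varepsilon r_i)$, $i\le I$, with $K_{-1}(\lambda)=\emptyset$.

The letters $C$ and $c$ stand for positive constants which do not depend on indices, directions or the lengths of the stages. For instance, $r_i$, $s_i$ and $b_i$ lie between $C^{-i-1}$ and $C^{i+1}$.

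For $I\ge0$ and a unit vector $u$, put $f_{I+1}=0$ and, for $i=I,\dots,0$,

$$\Phi_i(z)=z-b_i\langle u',u'\rangle f_{i+1}(z),\qquad f_i(z)=G_i(u,\Phi_i(z)). \tag{2}$$

These functions are well defined and smooth for $\operatorname{Im}z\ge0$, because $\operatorname{Im}f_{i+1}\le0$. For real $t$, let $g_I(u,t)=-\pi^{-1}\operatorname{Im}f_0(t)$.

**Proposition 2.1** *There is a real $C^\infty$ function $W_I$, with integral one and vanishing outside $K_I(2)$, whose marginal in each direction $u$ is $g_I(u,\cdot)$. Moreover, for every multi-index $\alpha$,*

$$\sup|\partial^\alpha(W_{I+1}-W_I)|\le C_\alpha2^{-cI^2}. \tag{3}$$

PROOF.- At most $p$ of the numbers $\langle u,z_{i+1,a}\rangle$ are within $\varepsilon\gamma_Nr_{i+1}$ of $\operatorname{Re}z$. Hence, for $\operatorname{Im}z\ge0$,

$$b_i|G_{i+1}(u,z)|\le s_ir_{i+1}\Big(\frac{p\Gamma_0}{Ns_{i+1}}+\frac2{\varepsilon\gamma_Nr_{i+1}}\Big)\le r_i\Big(\frac{2p\Gamma_0}N+\frac{2\beta}{\varepsilon\gamma_N}\Big)\le\varepsilon r_i .$$

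Consequently,

$$|\Phi_i(z)-z|\le\varepsilon r_i. \tag{4}$$

If $|t-\langle u,c_i\rangle|>2\varepsilon r_i$ for all $i\le I$, downward induction and (4) show that all the $f_i(t)$ are real. So $g_I(u,t)=0$ whenever the hyperplane $\langle u,x\rangle=t$ misses $K_I(2)$. Since $f_0$ is holomorphic in the upper half-plane and tends to zero at infinity,

$$f_0(z)=\int\frac{g_I(u,t)}{z-t}\,dt.$$

Recursion (2), with $\langle\cdot,\cdot\rangle$ extended bilinearly, also makes sense for complex $(u,z)$ with $\|u\|/|z|$ small. There $zf_0$ is a holomorphic function of $u/z$, equal to $1$ at the origin. Comparing expansions, we see that $\int t^jg_I(u,t)\,dt$ is the restriction of a homogeneous polynomial $p_j(u)$ of degree $j$. Also $p_0=1$, and $|p_j(u)|\le C_I^{j+1}\|u\|^j$ on $\mathbb C^p$.

Therefore $\sum_j\mathrm i^jp_j(\xi)/j!$ is entire of exponential type. At $\xi=\tau u$, with $\tau$ real, it equals $\int e^{\mathrm i\tau t}g_I(u,t)\,dt$. It decreases rapidly on $\mathbb R^p$, since each $t$-derivative of $g_I$ is bounded uniformly in $u$. By the Paley–Wiener theorem [13, Chapter III], it is the Fourier transform of a compactly supported smooth function $W_I$. This function is real and has the required integral and marginals.

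Helgason's support theorem [7, Chapter I] states that a compactly supported continuous function vanishes outside a compact convex set if its integrals over all hyperplanes missing that set vanish. Thus $W_I=0$ outside $K_I(2)$.

To prove (3), start the recursion from $f_{I+1}=\lambda G_{I+1}(u,\cdot)$, with $0\le\lambda\le1$. The values $\lambda=0$ and $\lambda=1$ give $g_I$ and $g_{I+1}$, and (4) still holds. Fix a real $t$, let primes on $G_i$ denote $z$-derivatives, and put

$$a_i=-b_i\langle u',u'\rangle G_i'(u,\Phi_i(t)),\qquad \tau_i=|a_i|\,r_i/r_{i+1}\le s_ir_i|G_i'(u,\Phi_i(t))|.$$

We always have $|G_i'|\le\Gamma_1s_i^{-2}$, and so $\tau_i\le C2^i$. If $|t-\langle u,c_i\rangle|>3\varepsilon r_i$, then (4) gives $|G_i'|\le(\varepsilon r_i)^{-2}$, and so $\tau_i\le C2^{-i}$.

The centres $c_{mq},\dots,c_{mq+q-1}$ form a homothetic copy of $e_1,\dots,e_q$. By the choice of $\varepsilon$, the second bound applies to at least $p+1$ of these $2p+1$ indices. The product of the $\tau_i$ over this block is therefore at most $C2^{-mq}$. An interval of indices consists of whole blocks and fewer than $2q$ other indices, and the ratios $r_i/r_{i+1}$ telescope. It follows that

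$$|a_0\cdots a_I|\le C^{I+1}2^{-cI^2},\qquad |a_j\cdots a_{j'}|\le C^{I+1}\quad(j\le j'\le I). \tag{5}$$

Since $\partial_\lambda f_0=a_0\cdots a_I\,G_{I+1}$, we obtain $\sup|g_{I+1}-g_I|\le C^{I+1}2^{-cI^2}$.

Next, differentiate (2) $r$ times with respect to $t$. This gives $f_i^{(r)}=a_if_{i+1}^{(r)}+E_{i,r}$, where $E_{i,r}$ is a fixed polynomial in $b_i\langle u',u'\rangle$, the derivatives of $G_i$ of order at most $r$, and those of $f_{i+1}$ of order less than $r$. Iterating in $i$ and using the second bound in (5), induction on $r$ yields $|f_i^{(r)}|\le C_r^{I+1}$.

The Landau–Kolmogorov inequality $\|h^{(r)}\|_\infty^2\le C_r\|h\|_\infty\|h^{(2r)}\|_\infty$ now shows that

$$\sup|\partial_t^r(g_{I+1}-g_I)|\le C_r^{I+1}2^{-cI^2/2}.$$

These functions are supported in $|t|\le C^{I+1}$. Integration by parts and Fourier inversion give (3), with a smaller $c$. •

Put $\nu_I=\partial(W_I-W_{I-1})/\partial x_p$, where $W_{-1}=0$, and let $\nu=\sum_I\nu_I$. By (3), $\nu$ is smooth and integrable, and $\int\nu=0$. It is not identically zero, because it is the $x_p$-derivative of the integrable function $\lim W_I$, whose integral is one. We next locate the halfspaces that detect $\nu$.

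**Lemma 2.2** *Let $\theta\in\Theta$ and suppose that $\int_{\{\ell_\theta\ge t\}}\nu\neq0$. Then, for some $i$ and $a$,*

$$|t-(c_i)_p|\le6r_i/L,\qquad \big|t-\ell_\theta(z_{ia})+\|\theta\|^2s_i\big|\le(1+\|\theta\|^2)s_i/50 . \tag{6}$$

PROOF.- Let $w=\|(\theta,1)\|\le2L^2$ and $u=(\theta,1)/w$. The integral equals $-u_p\lim_Ig_I(u,t/w)$, so $g_I(u,t/w)\ne0$ for all large $I$.

Evaluate (2) at $t/w$, and let $i\le I$ be the largest index for which $f_i$ is not real. Then $\Phi_i$ is real, and $w\Phi_i=\ell_\theta(x)$ for some $x$ in the support of $\rho_i$. Together with (4), this gives the first inequality in (6). That inequality can hold for only one $i$, so we may take $I>i$.

For $y$ in the support of $\rho_{i+1}$, the same estimates give

$$|w\Phi_{i+1}-\ell_\theta(y)+h_i|\le6(r_i+r_{i+1})/L\le36h_i/L.$$

Hence $f_{i+1}=-(1+\tau)w/h_i$ with $|\tau|\le1/100$, and $w\Phi_i=t+(1+\tau)\|\theta\|^2s_i$. Finally, $|\ell_\theta(x-z_{ia})|\le ws_i/100$ for some $a$, and $w\le1+\|\theta\|^2$. •

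We can now prove the main result.

**Theorem 2.3** *Let $p\ge2$, let $\mu$ be an absolutely continuous probability on $\mathbb R^p$, and let $\psi:(0,\infty)\to(0,\infty)$ be nonincreasing. There exist probabilities $P\neq Q$ such that, for every $k\ge3p+1$, with positive probability,*

$$D_{T,k,\mu}(x,P)=D_{T,k,\mu}(x,Q)\quad\text{for every }x\in\mathbb R^p, \tag{7}$$

*both depths being computed with the same directions. The pair can be chosen to have either of the following properties.*

*(A) $P$ and $Q$ have $C^\infty$ densities, and each gives mass at most $\psi(R)$ to $\{\|x\|>R\}$ for all large $R$.*

*(B) $P$ and $Q$ have bounded support, and each is the sum of one atom and a measure with a $C^\infty$ density.*

PROOF.- Call a finite set $V$ *admissible* if each of its vectors is a nonzero multiple of some $(\theta,1)$ with $\theta\in\Theta$, and all $3p+1$ balls are represented. A *$V$-halfspace* is a closed halfspace whose boundary is orthogonal to a vector of $V$. We first construct $P\ne Q$ with $D_V(\cdot,P)=D_V(\cdot,Q)$ for every admissible $V$.

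For $1\le l\le p$, consider the points

$$A_{ial}=z_{ia}+s_i(-\omega_l,1/4),\qquad S^1_{ial}=z_{ia}+\frac{d_{ia}}{100}(3\omega_l,-2),$$

$$S^2_{il}=c_i+\frac{r_i}{100}(3\omega_l/L,-2),\qquad S^3_{nl}=(2R_n\omega_l/L^2,0).$$

We form a list of *markers* $M_0,M_1,\dots$, which starts with the origin and then runs through the stages.

- Stage $n$ contributes $o_n$, then the points $S^3_{nl}$, and then the markers of its indices in increasing order.
- Index $i$ contributes $c_i$, then the points $S^2_{il}$, and then, for $a=1,\dots,N$ in turn, the points $A_{ial}$ followed by the points $S^1_{ial}$.

Let $i(M)$ be the index which contributes $M$. For $o_n$ and $S^3_{nl}$ we use the first index of stage $n$, and for the origin we use $0$. Thus $i(M_j)\le j\le C(i(M_j)+1)$.

The *ball of $M$* is the closed ball with centre $M$ and radius $s_{i(M)}/(100L^2)$. The exception is $o_n$, whose radius is the infimum of $s_i/(100L^2)$ over stage $n$. Let $P_0$ be the sum of the bumps on these balls, with weight $w_j=3^{-j^{3/2}}$ for $M_j$. Each weight is at least twice the sum of all later ones.

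The geometry enters through the following lemma, which is proved below.

**Lemma 2.4** *Let $V$ be admissible, let $H$ be a $V$-halfspace with $\int_H\nu\ne0$, and let $x\in\partial H$. There are a $V$-halfspace $H'\ni x$ and a marker $M$ such that:*

*(i) the ball of $M$ lies in $H$ and misses $H'$;*

*(ii) the ball of each earlier marker lies in $H$ or misses $H'$;*

*(iii) $H'$ misses $K_{i(M)-1}(3)$.*

Take smooth functions $0\le\chi_I\le1$, equal to one on $K_I(2)$ and vanishing outside $K_I(3)$, with $|\partial^\alpha\chi_I|\le C_\alpha^{I+1}$. By (3), $f=\sum_I\|\nu_I\|_\infty\chi_I$ is smooth and integrable, and $|\nu|\le f$. In the situation of the lemma, with $M=M_j$,

$$P_0(H)-P_0(H')\ge w_j/2,\qquad \int_{H'}f\le C2^{-c\,i(M_j)^2}.$$

Since $j\le C(i(M_j)+1)$, there is a single $\eta\in(0,1]$ such that $2\eta\int_{H'}f<w_j/2$ in all cases. Let $P$ and $Q$ be the normalizations of

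$$P_0+\eta f\,dx\qquad\text{and}\qquad P_0+\eta(f+\nu)\,dx .$$

These are different positive measures with the same total mass. Moreover, $P(H')<P(H)$ and $Q(H')<Q(H)$.

Fix $x$, and consider the finitely many $V$-halfspaces having $x$ on their boundary. If one of them, $H$, has $\int_H\nu\neq0$, then the corresponding $H'$ contains another of them. Thus $H$ minimizes neither $P$ nor $Q$. Both minima are therefore attained among halfspaces on which $P$ and $Q$ agree, and $D_V(x,P)=D_V(x,Q)$.

For (B), use a single infinite stage. The supports are bounded and $o_1$ is an atom. The other terms of $P_0$ add up to a smooth density, since the derivatives of the $j$-th term are bounded by $w_jC_\alpha^{j+1}$.

For (A), use finite stages. The balls then have positive radii and form a locally finite family, so the densities are smooth. If $i_{n+1}$ is the first index of stage $n+1$, the mass of $P$ or $Q$ outside $B(0,2R_n)$ is at most $C3^{-i_{n+1}}$. Neither $C$ nor $R_n$ depends on the lengths of the stages. We choose these lengths so that $C3^{-i_{n+1}}\le\psi(2R_{n+1})$ for all $n$, which gives the tail bound.

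It remains to adapt the example to $\mu$. If $v$ has law $\mu$, its slope $v'/v_p$ has a density. Let $\theta^*$ be a Lebesgue point at which this density is positive. For small $\tau>0$, each of the $3p+1$ balls forming $\theta^*+\tau\Theta$ has positive probability. The invertible linear map $J(x)=(\tau x',\ell_{\theta^*}(x))$ satisfies $\ell_\theta\circ J=\ell_{\theta^*+\tau\theta}$.

Hence the images of $P$ and $Q$ under $J^{-1}$ satisfy (7) whenever the $k$ slopes lie in these balls and meet all of them. For $k\ge3p+1$ this event has positive probability. Property (B) is preserved. To preserve (A), we apply the construction to $R\mapsto\psi(\|J^{-1}\|R)$. •

PROOF OF LEMMA 2.4. Let $\partial H=\{\ell_\theta=t\}$. As $\int\nu=0$, Lemma 2.2 applies. Let $i$ and $a$ be as in (6), and let $n$ be the stage of $i$. Then

$$0.4R_n\le t\le R_n-0.9r_i,\qquad |t-\ell_\theta(z_{ia})|\le d_{ia}/L. \tag{8}$$

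If $H=\{\ell_\theta\le t\}$, take $H'=\{\ell_\theta\ge t\}$ and let $M$ be the origin. From now on $H=\{\ell_\theta\ge t\}$. We will cover $H$ by finitely many halfspaces $H'$, each with a suitable marker. Fix slopes of vectors of $V$, one in each ball: $\theta_0$ near $0$, and $\theta_{jl}$ near $L^{j-1}\omega_l$ for $j=1,2,3$.

The definitions give the following facts for $\vartheta\in\Theta$.

**(a)** We have $|\ell_\vartheta|\le R_n/L$ at the origin, at the markers of the stages before $n$, and on the balls $B(c_j,3\varepsilon r_j)$ of those stages.

**(b)** If $\vartheta$ has level at most $2$, then $|\ell_\vartheta(S^3_{nl})|\le3R_n/L$. Also, for $j$ in stage $n$, we have $|\ell_\vartheta-(R_n-r_j)|\le0.06r_j$ at the markers contributed by $j$ and on $B(c_j,3\varepsilon r_j)$.

**(c)** If $\vartheta$ has level at most $1$, then $\ell_\vartheta(S^2_{il}-c_i)\le-r_i/100$. Also, $|\ell_\vartheta(M-c_i)+d_{ia'}|\le0.06d_{ia'}$ for $M=A_{ia'l}$ and $M=S^1_{ia'l}$.

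Combining them, we obtain:

**(d)** If $\vartheta$ has level at most $1$, then $\ell_\vartheta(M-z_{ia})\ge d_{ia}/2$ for $M=o_n$ and $M=c_i$. Every other marker listed before the points $A_{ial}$ satisfies $\ell_\vartheta(M-z_{ia})\le-d_{ia}/2$.

In each case below, (iii) follows from (a), (b) and the convexity of the complement of $H'$. It suffices to check (i) and (ii) at the centres of the balls. Indeed, each comparison of a marker $M$ with a boundary will hold with a margin of at least $s_{i(M)}/10$, or at least $s_i/10$ if $M=o_n$. On the ball of $M$, the function $\ell_\vartheta$ differs from its central value by at most a fifth of this margin.

*Level 0.* By (6), $|t-\ell_\theta(z_{ia})|\le s_i/10$. Take

$$H'_l=\{\ell_{\theta_{1l}}(\cdot-z_{ia})\ge-s_i/2\},\qquad 1\le l\le p.$$

If $z_{ia}+y$ lies in none of them, (1) gives $y_p+(1/p-1/L)\|y'\|<-s_i/2$. Hence $\ell_\theta(y)<-s_i/2$, and the point is not in $H$.

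For $H'_l$ choose $M=A_{ial}$. It lies outside $H'_l$, because $\ell_{\theta_{1l}}(M-z_{ia})\le(-3/4+1/L)s_i$. All the points $A_{ial'}$ lie in $H$, and (d) handles the earlier markers.

*Levels 1 and 2.* Let $\theta$ be near $\lambda\omega_l$, where $\lambda=L^{j-1}$ and $j\in\{1,2\}$. Put

$$(z,d,o,S_l)=\begin{cases}(z_{ia},\,d_{ia},\,c_i,\,S^1_{ial})&\text{if }j=1,\\ (c_i,\,r_i,\,o_n,\,S^2_{il})&\text{if }j=2.\end{cases}$$

By (6) and (8), $-d/200\le t-\ell_\theta(z)<0$, and both $o_n$ and $c_i$ lie in $H$. Take

$$H'_0=\{\ell_{\theta_0}(\cdot-z)\ge-d/100\},\qquad H'_m=\{\ell_{\theta_{j+1,m}}(\cdot-o)\ge d\},\quad1\le m\le p.$$

Suppose that $z+y$ lies in none of them. From (1) and $\ell_{\theta_{j+1,m}}(o-z)\le1.1d$ we get

$$y_p-\|y'\|/L<-d/100,\qquad y_p+(\lambda L/p-1/L)\|y'\|<2.1d.$$

Averaging with weights $0.999$ and $0.001$ gives

$$\ell_\theta(y)\le y_p+(10\lambda-1/L)\|y'\|<-d/200.$$

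So these halfspaces cover $H$.

For $H'_m$ with $m\ge1$, choose $M=o$. The earlier markers are outside $H'_m$ by (a), and by (b) when $j=1$. The only exception is $o_n$ when $j=1$, and it lies in $H$.

For $H'_0$ choose $M=S_l$. We have $\ell_\theta(S_l-z)\ge0.009d$, while $\ell_{\theta_0}(S_{l'}-z)\le-0.019d$ for all $l'$. If $j=2$, the remaining earlier markers other than $o_n$ and $c_i$ are outside $H'_0$ by (a) and (b). If $j=1$, we use (d) and the fact that the points $A_{ial'}$ lie in $H$. The latter holds because, by (6),

$$\ell_\theta(A_{ial'}-z_{ia})\ge-0.76s_i\qquad\text{and}\qquad t-\ell_\theta(z_{ia})\le-0.9s_i .$$

This is where the concave term $-\|\theta\|^2s_i$ is needed.

*Level 3.* Let $\theta$ be near $L^2\omega_l$, put $h=R_n/(10p)$, and take

$$H'_0=\{\ell_{\theta_0}\ge h\},\qquad H'_m=\{\ell_{\theta_{3m}}\le-h\},\quad1\le m\le p.$$

If $y$ lies in none of them, applying (1) to $-y'$ gives $(L^2/p-2/L)\|y'\|<2h$. Then $\ell_\theta(y)<h+2.1ph<0.3R_n<t$, so these halfspaces cover $H$.

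By (a), all markers before $o_n$ lie outside all of them. By (8), $o_n\in H$. For $m\ge1$ choose $M=o_n$. For $H'_0$ choose $M=S^3_{nl}$: we have $\ell_\theta(S^3_{nl})\ge1.9R_n$, and by (b) none of the points $S^3_{nl'}$ lies in $H'_0$. •

Although one realization of the random depth can lose the distribution, its law does not. The next proof uses the integrated dual depth of Cuevas and Fraiman [6], and relates it to the projection-averaged Cramér–von Mises distance studied in [8].

**Theorem 2.5** *Let $P$ and $Q$ be Borel probabilities on $\mathbb R^p$, let $\mu$ be absolutely continuous, and let $k\ge1$. Suppose that, for every $x$, the variables $D_{T,k,\mu}(x,P)$ and $D_{T,k,\mu}(x,Q)$ have the same law. If $\mu$ has full support, or if $P$ satisfies Carleman's condition, then $P=Q$.*

PROOF.- The probability that $D_{T,k,\mu}(x,P)>t$ is $\mu\{v:D_v(x,P)>t\}^k$. So $D_v(x,P)$ and $D_v(x,Q)$ have the same law under $\mu$, for each $x$.

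We first recover the atoms. Fix $x$ and $e\ne0$. By Fubini's theorem, for almost every $v$ the hyperplane through $x$ orthogonal to $v$ has mass exactly $P(\{x\})$; this is Proposition 2.1 of [5]. For such $v$ with $\langle e,v\rangle\ne0$, and with $D=D_v(x,P)$,

$$\lim_{\tau\downarrow0}\big(D_v(x+\tau e,P)+D_v(x-\tau e,P)\big)=D-P(\{x\})+\min(D,1-D).$$

Integrating in $v$ and comparing with the same identity for $Q$, we find that $P(\{x\})=Q(\{x\})$. Thus $P-Q$ has no atoms.

Let $F_v$ and $G_v$ be the distribution functions of the marginals of $P$ and $Q$, and put $U_v=F_v-G_v$. Fubini's theorem, applied to $|P-Q|\otimes|P-Q|$, shows that $U_v$ is continuous for almost every $v$. If $x$ is not an atom, equality of the means of $D_v(1-D_v)$ reads

$$\int\big[F_v(1-F_v)-G_v(1-G_v)\big](\langle x,v\rangle)\,\mu(dv)=0 .$$

Integrate this with respect to $P-Q$, and then by parts:

$$0=\iint U_v(1-F_v-G_v)\,dU_v\,\mu(dv)=\frac12\iint U_v^2\,d(F_v+G_v)\,\mu(dv).$$

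For almost every $v$, therefore, $U_v$ vanishes almost everywhere with respect to $d(F_v+G_v)$. Hence $U_v(t)^2=2\int_{-\infty}^tU_v\,dU_v=0$ for all $t$, and the marginals agree.

If $\mu$ has full support, the characteristic functions of $P$ and $Q$ agree on a dense set, so $P=Q$. Under Carleman's condition we apply the theorem of [3] quoted in the Introduction. •

**Corollary 2.6** *Let $p\ge2$ and let $\mu$ be absolutely continuous. If $k\le p$, $P$ satisfies Carleman's condition and $Q\ne P$, then (7) fails almost surely. If $k\ge3p+1$, there are $P\neq Q$ with $C^\infty$ densities, both satisfying Carleman's condition, for which (7) holds with positive probability but not almost surely.*

PROOF.- If $k\le p$, the directions are almost surely linearly independent. We can then prescribe $\langle x,v_1\rangle$ freely while placing the other projections of $x$ at medians. Hence the random depth determines $\min(D_{v_1}(\cdot,P),1/2)$, which is the supremum of $\min(D_V(\cdot,P),1/2)$ over each hyperplane orthogonal to $v_1$.

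This function equals $1/2$ exactly on the interval of medians, and gives the two tails outside that interval. It therefore determines the marginal in direction $v_1$, and [3] applies.

For the second statement, use Theorem 2.3 (A) with $\psi(R)=e^{-R^2}$, together with Theorem 2.5. •

## References

[1] Abou-Chacra, R., Anderson, P.W. and Thouless, D.J. (1973). A selfconsistent theory of localization. *J. Phys. C* **6**, 1734–1752.

[2] Anderson, R.F.V. (1969). The Weyl functional calculus. *J. Funct. Anal.* **4**, 240–267.

[3] Cuesta-Albertos, J.A., Fraiman, R. and Ransford, T. (2007). A sharp form of the Cramér–Wold theorem. *J. Theoret. Probab.* **20**, 201–209.

[4] Cuesta-Albertos, J.A. and Nieto-Reyes, A. (2008). The random Tukey depth. *Comput. Statist. Data Anal.* **52**, 4979–4988.

[5] Cuesta-Albertos, J.A. and Nieto-Reyes, A. (2008). The Tukey and the random Tukey depths characterize discrete distributions. *J. Multivariate Anal.* **99**, 2304–2311.

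[6] Cuevas, A. and Fraiman, R. (2009). On depth measures and dual statistics. A methodology for dealing with general data. *J. Multivariate Anal.* **100**, 753–766.

[7] Helgason, S. (1999). *The Radon Transform*, 2nd edition. Birkhäuser.

[8] Kim, I., Balakrishnan, S. and Wasserman, L. (2020). Robust multivariate nonparametric tests via projection averaging. *Ann. Statist.* **48**, 3417–3441.

[9] Koshevoy, G.A. (2002). The Tukey depth characterizes the atomic measure. *J. Multivariate Anal.* **83**, 360–364.

[10] Laketa, P. and Nagy, S. (2021). Reconstruction of atomic measures from their halfspace depth. *J. Multivariate Anal.* **183**, 104727.

[11] Nagy, S. (2021). Halfspace depth does not characterize probability distributions. *Statist. Papers* **62**, 1135–1139.

[12] Nagy, S., Schütt, C. and Werner, E.M. (2019). Halfspace depth and floating body. *Statist. Surv.* **13**, 52–118.

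[13] Stein, E.M. and Weiss, G. (1971). *Introduction to Fourier Analysis on Euclidean Spaces*. Princeton University Press.

[14] Struyf, A. and Rousseeuw, P.J. (1999). Halfspace depth and regression depth characterize the empirical distribution. *J. Multivariate Anal.* **69**, 135–153.

[15] Tukey, J.W. (1975). Mathematics and the picturing of data. *Proceedings of ICM, Vancouver* **2**, 523–531.
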